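# A Square-Root Law for Self-Organised Islanding of Power Grids with Random Injections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A power grid can be islanded in a distributed way by letting nodes migrate, one at a time, whenever this evens out the power imbalances of two islands. The process is known to stop. We study how long it can last under the worst order of migrations. Consider $k$ islands and $n$ nodes whose powers are independent, bounded, and of bounded density. We prove that, with high probability, every execution on every grid ends within $n^{O(1)}\exp(O(\sqrt{k\log k\log n}))$ migrations. Conversely, on the square lattice with uniform powers and $\log n\le k\le n^{1/20}$, with high probability some execution lasts $\exp(\Omega(\sqrt{k\log n}))$ migrations. Without randomness, on general graphs with integer powers written in binary, five islands already make the process intractable. Finding a stable partition whose poorest island is no poorer than at the start is PLS-complete, and deciding whether migration can attain the natural lower bound on the cost is PSPACE-complete.

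## I. Introduction

Intentional controlled islanding contains a failure by splitting a grid into connected islands in which generation and demand nearly match. Optimising this split is NP-hard [1], and the decision must be taken quickly. Lo Iudice *et al.* [2] therefore proposed a distributed strategy, in which boundary nodes estimate the island imbalances by consensus and migrate according to a local rule. They showed that the process is finite. On the IEEE 118 and 300 bus systems it always attained the optimal cost, within twelve migrations. Their termination proof, however, rests only on the number of partitions being finite.

With positive powers and no connectivity constraint, the rule is the better-response dynamics of load balancing on identical machines. Specially chosen weights give superpolynomial executions when the number of machines grows [3], [4]. Moving jobs only from a most loaded to a least loaded machine takes $O(n^2)$ steps [5]. An equilibrium can be computed in polynomial time even if each job has its own set of admissible machines [6].

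Since nodal powers are noisy, the natural framework is smoothed analysis [7]. Polynomial smoothed bounds are known in scheduling for particular ways of choosing moves [8], [9], but in a grid the topology decides which moves are available. For Max-Cut, arbitrary single flips converge in quasi-polynomial smoothed time when all edge weights are perturbed independently [10], whereas triple flips need not [11].

In this paper, we determine the smoothed complexity of migration up to a factor $\sqrt{\log k}$ in the exponent, for $\log n\le k\le n^{1/20}$. The exponent grows like the square root of the number $k$ of islands. Convergence is polynomial in every order when $k=O(\log n/\log\log n)$, and this guarantee fails on the square lattice once $k/\log n\to\infty$. We also show that exact, adversarial data make the outcome hard to compute by any method.

Our upper bound uses the principle of [10] that many independent integer combinations of random numbers are unlikely to be small together. The new step bounds the length of an execution by the rank of these combinations. Our lower bound uses random subset sums [12] to tune a counter; such tuning also appears in [11].

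## II. Preliminaries and Problem Statement

*Notation.* Logarithms are natural, and $e_i$ is the $i$-th unit vector of $\mathbb R^n$. An event holds *with high probability* if its probability tends to one as $n\to\infty$.

*Power grid.* A grid is a connected undirected graph with $n$ nodes. Node $i$ has power $p_i$, positive for a generator and negative for a load. We set $w_i=|p_i|$ and $w=(w_1,\dots,w_n)$.

*Islands and power imbalance.* A *partition* divides the nodes into $k$ nonempty connected islands $\mathcal V_1,\dots,\mathcal V_k$. Island $l$ has imbalance $P_l=\sum_{i\in\mathcal V_l}p_i$. The cost used in [2] is
$$J=\frac1k\sum_l|P_l|\ \ge\ J^*=\frac1k\Big|\sum_i p_i\Big|,$$
with equality if and only if no two imbalances have opposite signs.

*Migration rule.* Following [2], a node $i\in\mathcal V_l$ adjacent to $\mathcal V_{l'}$ may migrate there if $\mathcal V_l\setminus\{i\}$ is nonempty and connected, and
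$$\min(P_l-p_i,\ P_{l'}+p_i)>\min(P_l,P_{l'}).\tag{1}$$
A move satisfying (1) is called *improving*. Equivalently, it transfers the amount $w_i$ from the richer of the two islands to the poorer one, and
$$0<w_i<|P_l-P_{l'}|.\tag{2}$$
A migration strictly decreases $\sum_lP_l^2$ and does not decrease $\min_lP_l$. A partition is *stable* if it admits no migration. An *execution* is a sequence of migrations ending at a stable partition.

*Convergence problem.* We ask how large the number $K$ of migrations in an execution can be, and whether its outcome can be computed efficiently.

## III. A Rank-Based Analysis of Migration

Our analysis has two ingredients:

1. a measure of *progress*, which is small only when two islands almost exchange their imbalances;
2. the *rank* of the numerical coincidences that such exchanges require.

### A. Slots and progress

Place the islands in $k$ *slots*, and let $\xi_a$ be the imbalance of the island in slot $a$. Consider a migration of node $i$ across an imbalance gap $g>w_i$. If $w_i\le g/2$, both islands keep their slots. Otherwise they trade slots, and we call the migration an *exchange*.

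In both cases the higher slot falls and the lower slot rises by
$$\epsilon=\min(w_i,\ g-w_i),$$
the *progress* of the migration. The sum $\sum_{a<b}|\xi_a-\xi_b|$ drops by at least $2\epsilon$. Indeed, the two slots involved approach each other by $2\epsilon$, and by convexity their total distance to any third slot does not grow. If all $w_i\le1$, this sum is initially at most $kn$. Hence every execution satisfies
$$\sum_t\epsilon_t\le kn/2.\tag{3}$$

### B. Rank of a window

A *window* is a sequence of consecutive migrations. Suppose that all of them are exchanges. Represent migration $t$ by an arc from its higher slot $a_t$ to its lower slot $b_t$, labelled with the migrating node $i_t$.

Choose a spanning forest of this multigraph. Choose vectors $\zeta_a\in\mathbb Z^n$ such that $\zeta_a-\zeta_b=e_i$ for each forest arc $(a,b)$ with label $i$. The *cycle vectors* are
$$r_t=e_{i_t}-\zeta_{a_t}+\zeta_{b_t},$$
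and the *rank* of the window is the dimension of their span.

### C. Main results

The following statements are proved in Section V.

**Lemma 1.** *Consider a window of total progress at most $\theta$, where $2\theta<\min_iw_i$. Then all its migrations are exchanges, and $|\langle r_t,w\rangle|\le2k\theta$ for every $t$. If its rank is $d\le k$, it contains at most $(6k^2)^{d+3}$ migrations.*

**Theorem III.1.** *There is an absolute constant $C$ with the following property. Let $2\le k\le n$ and $0<\delta<1$. Let the $p_i$ be independent, with values in $[-1,1]$ and densities at most $\phi$. With probability at least $1-\delta$, every execution with $k$ islands, on every graph and from every initial partition, satisfies*
$$K\le\frac{\phi}{\delta}\,n^{C}\exp\!\Big(C\sqrt{k\log k\log n}\Big).\tag{4}$$

**Theorem III.2.** *Fix $\alpha\in[0,1]$. Let the grid be the $L\times L$ square lattice, with $n=L^2$ independent powers uniform on $[-\alpha,1]$. Let $\log n\le k\le n^{1/20}$. There is a partition into $k$ islands, not depending on the powers, from which with high probability some execution satisfies*
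$$K\ge\exp\!\Big(\tfrac1{50}\sqrt{k\log n}\Big).\tag{5}$$

**Remark 1.** The order of migrations in Theorem III.2 depends on the powers. Each migration that we construct has only one possible destination, so rules for choosing among destinations do not exclude it. For $\alpha=0$, these migrations are also better responses on $k$ identical machines. The two theorems therefore apply to that classical process too.

To state what happens without noise, recall that PLS is the class of local search problems with polynomial-time neighbourhoods [13].

**Theorem III.3.** *Fix $k\ge5$. Let the input be a grid with integer powers written in binary and a partition $\Pi(0)$ into $k$ islands.*

*(a) Finding a stable partition whose minimum imbalance is at least that of $\Pi(0)$ is PLS-complete.*

*(b) Deciding whether some execution from $\Pi(0)$ ends with $J=J^*$ is PSPACE-complete. Hardness holds on instances where all executions give the same answer.*

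*(c) There are instances on which every execution has length $2^{n^{\Omega(1)}}$.*

## IV. Example: A Counter Made of Nearly Equal Powers

Random powers do not span many orders of magnitude. Theorem III.2 therefore needs a counter whose moving parts have almost the same weight.

Let one island, the *hub*, have initial imbalance $H$. Fix $\omega,\eta>0$. For $1\le j\le m$ and $s\in\{0,1,2\}$, take two *blocks* of generators, $U_{j,s}$ and $D_{j,s}$, each of nominal total power $\omega+s3^j\eta$.

Digit $j$ has value $s$ when $U_{j,s}$ is the only block $U_{j,\cdot}$ inside the hub and $D_{j,s}$ is the only block $D_{j,\cdot}$ outside it. The nominal hub imbalance does not depend on $s$. Initially all digits are 0.

To increment the counter, let $j$ be the first digit whose value $s$ is not 2. Then perform the following steps.

1. Add $U_{1,0},\dots,U_{j-1,0}$ to the hub, and then $U_{j,s+1}$.
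2. Remove $U_{j,s}$, and then $U_{j-1,2},\dots,U_{1,2}$.
3. Remove $D_{1,0},\dots,D_{j-1,0}$, and then $D_{j,s+1}$.
4. Add $D_{j,s}$, and then $D_{j-1,2},\dots,D_{1,2}$.

This raises digit $j$ and resets the lower digits, so $3^m-1$ increments are possible.

When a block moves, write the nominal hub imbalance without that block as $H+\text{level}\cdot\omega+\text{offset}\cdot\eta$. Following the four steps and using $3^{i+1}-2\cdot3^i=3^i$ gives Table I.

**Table I.** Hub imbalance when a block moves.

| Block | Level | Offset when added | Threshold offset | Offset when removed |
|---|---|---|---|---|
| $U_{j,s}$ | $j-1$ | $0$ | $1$ | $3^j$ |
| $D_{j,s}$ | $-j$ | $3-(s+1)3^j$ | $2-s3^j$ | $3-s3^j$ |

The *threshold* of a block is the imbalance given by its level and threshold offset. Every addition occurs at least $\eta$ below the threshold, and every removal at least $\eta$ above it.

For instance, with $H=0$, $\omega=100$ and $\eta=1$, the first three increments take the hub through
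$$0,\,103,\,3,\,-100,\,0;\qquad 106,\,3,\,-103,\,0;\qquad 100,\,209,\,109,\,3,\,-97,\,-206,\,-106,\,0.$$

**Lemma 2.** *Let $(6m+1)\varepsilon<\eta$. Suppose that each block consists of generators whose powers $q_1,\dots,q_r$ sum to within $\varepsilon$ of its nominal power. Suppose that the $i$-th generator moves between the hub and an island of its own, whose imbalance without that generator is within $\varepsilon$ of*
$$\text{threshold of the block}+q_1+\dots+q_{i-1}.\tag{6}$$
*Then all increments can be performed by improving moves.*

*Proof.* Add the generators of a block in the order $1,\dots,r$ and remove them in reverse order. By (1), a generator's move is improving exactly when its destination is the poorer island, the generator itself not being counted. The hub imbalance without the block is within $6m\varepsilon$ of its nominal value. The terms $q_1+\dots+q_{i-1}$ cancel in the comparison, so the margin $\eta$ in Table I suffices. ∎

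## V. Proofs of the Main Results

### A. Upper bound

*Proof of Lemma 1.* A migration that is not an exchange has progress $w_i>\theta$, so the window has none. Let $\xi^0$ be the slot values at the start of the window. Just before migration $t$ we have $\xi_{a_t}-\xi_{b_t}-w_{i_t}=\epsilon_t$. Earlier migrations have changed this expression by at most $2(\theta-\epsilon_t)$. Thus
$$|\xi^0_{a_t}-\xi^0_{b_t}-w_{i_t}|\le2\theta.\tag{7}$$
Summing along the cycle that arc $t$ forms with the forest gives $|\langle r_t,w\rangle|\le2k\theta$. Number the slots in increasing order of $\xi^0$. By (7), $a_t>b_t$ for every $t$.

Let $s_l(t)$ be the slot of island $l$ just before migration $t$, with the window starting at $t=0$. Let the $i$-th entry of $\chi_l(t)$ count the transfers so far made by node $i$ into island $l$, minus those out of it. These transfers alternate in direction, so $\chi_l(t)\in\{0,\pm1\}^n$. Define
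$$\nu_l(t)=\chi_l(t)-\zeta_{s_l(t)}+\zeta_{s_l(0)}.$$
An island stays within one tree of the forest, so $\|\nu_l(t)\|_\infty\le k$. Also $\|r_t\|_\infty\le k$.

Suppose migration $t$ transfers power from island $l$ to island $l'$. It subtracts $r_t$ from $\nu_l$ and adds $r_t$ to $\nu_{l'}$. Hence all the $\nu_l(t)$ lie in the span $\mathcal R$ of the cycle vectors. With $Y_l=P_l(0)-\langle\zeta_{s_l(0)},w\rangle$, the progress is
$$\epsilon_t=Y_l-Y_{l'}+\langle\nu_l(t)-\nu_{l'}(t)-r_t,\ w\rangle>0.$$

We now replace the true data by bounded data for which every migration has progress at least one. Choose a set $I$ of $d$ coordinates onto which $\mathcal R$ projects bijectively. On $\mathcal R$, the form $\langle\cdot,w\rangle$ equals $\langle\cdot,v\rangle$ for some $v$ supported on $I$. By scaling, the system
$$Y_l-Y_{l'}+\langle\nu_l(t)-\nu_{l'}(t)-r_t,\ v\rangle\ge1\qquad\text{for all }t\tag{8}$$
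is feasible in the $k+d$ unknowns $(Y,v)$.

A feasible integer system $Az\ge\mathbf1$ has a solution whose nonzero entries are quotients of subdeterminants of $[A\ \mathbf1]$ of order $\operatorname{rank}A$. This is Cramer's rule applied to a minimal face [14]. In (8), the $Y$-columns form the incidence matrix of a directed graph, which is totally unimodular. The other $d+1$ columns of $[A\ \mathbf 1]$ have integer entries of modulus at most $3k$. Expanding along these columns bounds every subdeterminant of order at most $2k$ by $\Delta=(6k^2)^{d+1}$. So (8) has a solution with entries of modulus at most $\Delta$.

For this solution, set
$$\Psi(t)=\sum_l s_l(t)\,\big(Y_l+\langle\nu_l(t),v\rangle\big).$$
Migration $t$ lowers $\Psi$ by $a_t-b_t$ times the left side of (8), hence by at least one. Since $|\Psi|\le k^2(1+kd)\Delta$, the window has at most $2k^2(1+kd)\Delta\le(6k^2)^{d+3}$ migrations. ∎

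*Proof of Theorem III.1.* Fix an integer $1\le d\le k$ and put
$$\theta=\frac{\delta}{16k\phi\,n^{6k/d}}.$$
Each $w_i$ has density at most $2\phi$. Thus $\min_iw_i\le2\theta$ has probability at most $4\phi\theta n\le\delta/2$.

A *certificate* is a labelled directed forest on $k$ slots, together with $d$ further labelled arcs, each within one tree, whose cycle vectors are linearly independent. It has fewer than $2k$ arcs, so there are at most $(k^2n)^{2k}\le n^{6k}$ certificates. Call it *small* if its $d$ cycle vectors all satisfy $|\langle r,w\rangle|\le2k\theta$.

For a fixed certificate, choose $d$ coordinates on which its vectors form a nonsingular matrix, and condition on the other coordinates of $w$. The determinant is a nonzero integer, so the $d$ inner products have joint density at most $(2\phi)^d$. Therefore a small certificate exists with probability at most
$$n^{6k}(8k\phi\theta)^d=(\delta/2)^d\le\delta/2.$$

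Both exceptional events depend only on the powers. Outside them, Lemma 1 shows that every window of progress at most $\theta$ has rank below $d$. Such a window then has at most $T=(6k^2)^{d+2}$ migrations. Consequently any $T+1$ consecutive migrations make progress greater than $\theta$, and (3) gives
$$K\le(T+1)\Big(\frac{kn}{2\theta}+1\Big)\le\frac\phi\delta\,(6k^2)^{d+4}\,n^{1+6k/d}.$$
Taking $d=\min\{k,\lceil\sqrt{k\log n/\log k}\,\rceil\}$ yields (4). ∎

### B. Lower bound

We need a short second-moment estimate of the kind used in [12].

**Lemma 3.** *Let $r\ge4$ and $G\ge2$ be integers, and let $|z-r/2|\le1$. Take $r$ groups of $G^2$ variables, all independent and uniform on $[0,1]$. With probability at least $1-\exp(-cG/\sqrt r)$, one can select a variable from each group so that their sum is within $G^{-r}$ of $z$. Here $c>0$ is absolute.*

*Proof.* First use only $G$ variables per group, and let $Z$ count the successful selections. By the local limit theorem, a sum of $r\ge4$ uniform variables has density at least $c'/\sqrt r$ within distance $3/2$ of its mean. Hence $\mathbb EZ\ge2c'/\sqrt r$.

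Given the values in one selection, any other selection succeeds with probability at most $2G^{-r}$. Thus $\mathbb EZ^2\le3\,\mathbb EZ$, and $\Pr(Z>0)\ge\mathbb EZ/3$. The full groups provide $G$ independent trials. ∎

*Proof of Theorem III.2.* Let $n$ be large, and set
$$m=\Big\lfloor\tfrac1{50}\sqrt{k\log n}\Big\rfloor,\quad r=\Big\lfloor\frac{k-2}{6m}\Big\rfloor,\quad G=\lfloor L^{1/5}\rfloor,\quad \omega=\frac r2,\quad\eta=\frac{3^{-m}}2,\quad\varepsilon=G^{-r}.$$
Since $k\ge\log n$, we have $r\ge k/(12m)\ge4$. Moreover $r\log G\ge k\log n/(132m)\ge18m$, so $(6m+1)\varepsilon<\eta$.

*The partition.* Let $h=\lfloor L/2\rfloor$. Starting from the left, mark $k-2$ zones of $\lfloor\sqrt L\rfloor$ consecutive columns each. They occupy at most $L^{0.6}$ columns. Assign $r$ zones to each of the $6m$ blocks.

The hub contains the first $h$ nodes of row 1. Each zone has a *partner* island, which contains the zone's part of row 3 and rows $4,\dots,h$ of its first column. The zone's part of row 2 belongs to the hub if its block starts inside the hub, and to the partner otherwise. All remaining nodes form one island, the *reservoir*.

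Only two kinds of nodes will move.

- The *candidates* of a zone are its nodes in row 2, except the two end ones. They move between the hub and the partner.
- The *spare nodes* of a partner are rows $4,\dots,h$ of its zone's second column. Those of the hub are columns $\lceil h/2\rceil,\dots,h$ of row 2. They move from the reservoir to their island.

The nonmoving part of every island is connected. Each moving node is adjacent to the nonmoving parts of both its islands, and to no third island. Connectivity is therefore automatic.

*Typical powers.* Let $\mu=(1-\alpha)/2$. By Hoeffding's inequality, the following hold with high probability.

- The imbalances of the hub and all partners start within $L^{0.7}$ of $\mu h$.
- Each zone has at least $G^2$ generators among its candidates.
- The spare generators of the hub have total power at least $3L^{3/4}$, as do those in the lower half of each spare column.
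- The upper half of each spare column contains at least $rG^2$ generators.

If $\alpha<1$, the reservoir also starts above $\mu h+L^{0.9}$ with high probability. Assume this for now.

*Tuning.* Given the signs of the powers, the generators are independent and uniform on $[0,1]$. By Lemma 3, select one candidate from each zone of a block so that their sum is within $\varepsilon$ of its nominal power.

Move spare generators into the hub until its imbalance first exceeds $\mu h+L^{3/4}$, and call the result $H$. Each target (6) is within $k$ of $H$. Thus every assigned partner is below its target by between $L^{3/4}/2$ and $2L^{3/4}$.

For each such partner, move in generators from the lower half of its spare column until the deficit lies in $[r/2-1,r/2]$. This deficit is independent of the powers in the upper half. Lemma 3 then supplies $r$ generators from the upper half that meet the target to within $\varepsilon$. All applications of that lemma succeed except with probability at most $2k\exp(-cG/\sqrt r)=o(1)$.

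The reservoir loses $O(kL^{3/4})=O(L^{0.85})$ in total, while the receiving islands stay below $\mu h+2L^{3/4}$. So every tuning move satisfies (2). Lemma 2 now gives at least $3^m-1$ further migrations, which proves (5) for large $n$.

If $\alpha=1$, the reservoir's imbalance has modulus above $L^{0.9}$ with high probability, by the central limit theorem. All the other events hold with high probability for both $p$ and $-p$. The rule is invariant under $p\mapsto-p$, so we apply the construction to the sign that makes the reservoir positive. ∎

### C. Hardness for exact data

*Proof of Theorem III.3.* Problem (a) is in PLS, with objective $\sum_lP_l^2$ and migrations as moves. Problem (b) is in PSPACE, since an execution can be guessed one step at a time.

For hardness, take circuits $S:\{0,1\}^d\to\{0,1\}^d$ and $V:\{0,1\}^d\to\{0,\dots,2^q-1\}$, and a point $x^0$. Finding $x$ with $V(S(x))\le V(x)$ is PLS-hard, directly from the definition of PLS. We encode the iteration of $S$ in five steps.

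*Step 1: An increasing bit vector.* We use two alternating copies of a circuit, as in [15], [16]. The *record* of $(\gamma,x)$ lists, in evaluation order, the $T$ wire values of a fixed circuit with inputs $\gamma$ and $x$. This circuit computes $\gamma+1$ modulo $2^q$, the point $S(x)$, and the tests $V(x)\ge\gamma$ and $V(S(x))>V(x)$.

A bit vector $b=(b_N,\dots,b_1)$ consists, from most to least significant, of a $q$-bit counter $\gamma$, a $T$-bit stage field, and two $T$-bit registers $R^0,R^1$. With $e=\gamma\bmod2$, call $b$ *valid* if:

- $R^e$ is the record of $(\gamma,x)$ for some $x$ with $V(x)\ge\gamma$;
- the stage field is $1^t0^{T-t}$ for some $t$, and $t>0$ implies $V(S(x))>V(x)$;
- the first $t$ bits of $R^{1-e}$ agree with the record of $(\gamma+1,S(x))$.

Checking gates one at a time expresses validity by polynomially many clauses.

An *operator* prescribes old and new values on a set of bits. It is *applicable* to a valid vector if the old values match and the result is valid. We use two polynomial families.

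- For each $t$ and $e$, four operators require counter parity $e$, raise stage bit $t$, and prescribe the old and new values of bit $t$ of $R^{1-e}$.
- For each $j<q$, one operator changes the counter suffix $01^j$ to $10^j$ and the stage field from $1^T$ to $0^T$.

In every operator the most significant changed bit, its *leading bit*, goes from 0 to 1. A valid vector has exactly one applicable operator if $V(S(x))>V(x)$. Otherwise it has none, and we call it *terminal*. The counter cannot overflow, because $\gamma+1\le V(S(x))<2^q$ in the first case. Starting from $(0,x^0)$, the operators iterate $S$, and $\gamma$ counts the iterations.

*Step 2: Operators as power transfers.* A *switch* $l\to l'$ is a binary variable that transfers a fixed weight from island $l$ to island $l'$ when raised, and returns it when lowered. Let $y_l$ be the net amount island $l$ has received through switches. Let $\Lambda$ be ten times the total weight of all switches.

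Add two generators of power $2\Lambda$, called *markers*. Marker $W$ moves between islands 1 and 2, and $W'$ moves among islands 3, 4 and 5. Denote their positions by $(a,a')$. Step 4 will arrange that, for a constant $\Omega$,
$$P_l=\Omega+\Lambda\,[l\le2]+2\Lambda\,[l\in\{a,a'\}]+y_l,\tag{9}$$
where brackets denote indicators.

By (2), a marker's move is improving exactly when it goes to an island with smaller $y$. A transfer through a switch, whole or partial, is improving in the following directions.

- Between islands 1 and 2, it goes away from $a$.
- Between $l\le2$ and $l'\ge3$, it goes from $l$ to $l'$, unless $(a,a')=(3-l,l')$. In that case it goes from $l'$ to $l$.

Give bit $j$ the eleven switches of Table II, called *carriers*, with weights in units of $u_j=1000^j$. Give it also a switch $1\to2$, its *label*. The labels and the ring switches of Step 3 have total weight at most one. In the *rest state* of $b$, the twelve switches of each bit equal that bit, and $a=1$.

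**Table II.** Raising one bit. The last three columns describe the state after the move.

| Move | Weight | Losses of 1, 2 | Gains of 3, 4, 5 | $(a,a')$ |
|---|---|---|---|---|
| $1\to4$ | 1 | 1, 0 | 0, 1, 0 | $(1,\cdot)$ |
| $1\to5$ | 2 | 3, 0 | 0, 1, 2 | $(1,3)$ ★ |
| $1\to3$ | 2 | 5, 0 | 2, 1, 2 | $(1,4)$ ★ |
| $2\to3$ | 6 | 5, 6 | 8, 1, 2 | $(1,4)$ |
| $W$ to 2 | | 5, 6 | 8, 1, 2 | $(2,4)$ ★ |
| $1\to5$ | 7 | 12, 6 | 8, 1, 9 | $(2,4)$ |
| $2\to4$ | 9 | 12, 15 | 8, 10, 9 | $(2,3)$ ★ |
| $2\to3$ | 2 | 12, 17 | 10, 10, 9 | $(2,5)$ ★ |
| $1\to3$ | 6 | 18, 17 | 16, 10, 9 | $(2,5)$ |
| $W$ to 1 | | 18, 17 | 16, 10, 9 | $(1,5)$ |
| $2\to4$ | 8 | 18, 25 | 16, 18, 9 | $(1,5)$ |
| $2\to3$ | 2 | 18, 27 | 18, 18, 9 | $(1,5)$ |
| $1\to5$ | 9 | 27, 27 | 18, 18, 18 | $(1,\cdot)$ |

The *script* of an operator runs through Table II for its leading bit $j$. Every other required flip, of a label or of a lower carrier, is improving for one of the starred pairs $(a,a')$. Insert it after the first such row.

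Higher bits contribute equally to $y_1,y_2$, and equally to $y_3,y_4,y_5$. Lower carriers, labels and ring switches contribute less than $u_j/10$ in modulus to each $y_l$. So the strict comparisons in the table remain true, and its last column identifies the island $a'$ with least $y$. Inspection of the rows gives:

> **(S)** If $W'$ is on an island minimising $y$ among 3, 4, 5, the next move of the script is improving.

*Step 3: Enforcing the scripts by clauses.* Give each operator a *ring* of $M$ switches $c_1,\dots,c_M$ between islands 1 and 2. Its $2M$ cyclic positions are the strings $1^t0^{M-t}$ at position $t$ and $0^t1^{M-t}$ at position $M+t$, for $0\le t<M$. Two positions differ in one switch exactly when they are consecutive. A ring is *active* if it is not at position 0, that is, if $c_1\vee c_M$ holds. In rest states no ring is active.

Take $M$ large enough, and schedule the moves of the script in order at distinct positions. Put the two moves of $W$ at positions $\tau$ and $\tau+M$. Leave positions $0$, $1$, $\tau-1$, $\tau+M-1$ and $2M-1$ empty.

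Orient the ring switches so that advancing from position $t$ is improving when $a=2$ if $\tau\le t<\tau+M$, and when $a=1$ otherwise. This is consistent, because the advances from $t$ and $t+M$ are opposite flips of one switch.

Impose the following conditions. Each is a polynomial set of clauses, and each clause is placed in an island.

- **C1.** Every ring is at a legal position, and at most one is active. These clauses are placed in both islands 1 and 2. A position is legal if $c_1=c_{i+1}\ne c_i$ holds for no $i$.
- **C2.** When a ring is at position $t\ne0$, marker $W$ and the switches of the bits its operator mentions are as they should be at that point of the script. The variable scheduled to move at $t$ is exempt. A clause on a label is placed in island 1, one on a carrier $l\to l'$ in island $l$, and one on $W$ in the island where it requires $W$ to be.
- **C3.** Each carrier $l\to l'$ equals its label, unless the ring of an operator mentioning that bit is active. These clauses are placed in island $l$.
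- **C4.** If no ring is active, then $a=1$ and the labels form a valid vector. If a ring is active, the labels not mentioned by its operator form a valid vector both with its old values and with its new values. These clauses are placed in island 1.

Discard tautologies. A satisfying assignment is either the rest state of a valid vector, or an intermediate state of one application of an operator. By C1–C4, the only possible single changes are an advance or retreat of a ring and the move scheduled at the current position, in either direction.

The graph of satisfying assignments under single changes is therefore a subdivision of the graph of operator applications. It is a forest with one terminal rest state in each tree. Every other assignment has a unique *forward move*.

Next, give each flip of a switch a *home* island.

- Both flips of a carrier $l\to l'$ have home $l$.
- An advance from a nonempty position has as its home the island of the clause that requires the scheduled move to be complete.
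- The retreat from $\tau$ has home 1, and the retreat from $\tau+M$ has home 2. These are the same flips as the advances from the empty positions $\tau+M-1$ and $\tau-1$, so no conflict arises.
- All other flips have home 1.

These choices have the following property.

> **(H)** At a satisfying assignment, an improving flip of a label or ring switch that violates no clause in its home is the forward move.

To see this, note that an unscheduled label flip violates C2 or C3 in island 1, and undoing a scheduled one is not improving. By C1, a ring flip must be an advance or a retreat. A retreat is improving only at $\tau$ or $\tau+M$ after $W$ has moved, and it then violates C2 in its home. An advance before the scheduled move also violates C2 in its home. Finally, an advance from position 0 that respects C2 and C4 in island 1 starts the unique applicable operator.

*Step 4: The grid.* Each island has a *core* node. Each marker is adjacent to the cores of its possible islands.

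Realise a switch $l\to l'$ of weight $u$ by a chain of nodes $v_1,\dots,v_\rho$, each adjacent to cores $l$ and $l'$. Each node has one of these islands as its start and the other as its end, and the end of $v_s$ is the start of $v_{s+1}$. Let $v_1$ start in the home of the raising flip. Choose $\rho\in\{4,5\}$ so that $v_\rho$ ends in the home of the lowering flip. Give $v_s$ power $u/\rho$ if it starts in $l$, and $-u/\rho$ otherwise.

In the end island of $v_s$, add the clause "$v_s$ or $v_{s+1}$ is here". These clauses say that the nodes which have moved form a prefix. Its length is the *position* of the chain.

The *witnesses* of value 0 are $v_1,v_2$, each in its start island. The witnesses of value 1 are $v_{\rho-1},v_\rho$, each in its end island. Thus each value has one witness per island, and a flip first removes the witness in its home. Witnesses of opposite values are never present together. Marker $W$ witnesses its own position.

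Represent each clause by a node adjacent exactly to the nodes whose presence in its island would satisfy it. Add to each island a dummy clause node adjacent only to its core. For $k>5$, add further cores with dummy clause nodes, and join these cores to core 1.

Call a partition *regular* if all cores and clause nodes lie in their own islands. Given this placement, the islands are connected exactly when each other node lies in one of its permitted islands and every clause is satisfied by a node that is present.

Number the clause nodes $1,2,\dots$, and give node $t$ power $-2^t\Omega$. Give core $l$ power $\Omega+o_l+\sum2^t\Omega$, the sum running over its clause nodes. Choose the offsets $o_l$ so that (9) holds, with $o_l=\Lambda$ for $l>5$. Let $B$ be the sum of the moduli of all offsets, chain powers and marker powers, and put $\Omega=4B$. Scale all powers to integers. Let $\Pi(0)$ be the rest state for $(0,x^0)$ at stage 0, with $a'=3$.

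In any partition, each imbalance is within $B$ of the multiple of $\Omega$ contributed by its cores and clause nodes. These multiples sum to $k\Omega$. If the minimum imbalance is at least that of $\Pi(0)$, all the multiples are positive, so they all equal $\Omega$. Each island then contains exactly one core. By uniqueness of binary expansions, it contains exactly that core's clause nodes.

Such a partition is therefore regular, up to renaming the islands. Its gaps are at most $2B$, so by (2) no core or clause node can migrate.

*Step 5: Stable partitions.* Consider a stable regular partition. Marker $W'$ occurs in no clause, so it is on an island minimising $y$ among 3, 4, 5.

A chain at an interior position has an improving step in one direction. This step can be blocked only if it removes a witness, that is, if it leads from position 1 to 2 or from $\rho-1$ to $\rho-2$. The witness removed then lies outside the home. For a carrier, no clause of C1–C4 uses that witness. Hence every chain is at an end, except possibly for labels and ring switches *stalled* after the first step of an improving flip.

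The witnesses present define an assignment $\sigma$ satisfying C1–C4. A stalled switch has no witness in its home, so the clauses there hold without it. By (H), its flip is the forward move of $\sigma$.

Suppose $\sigma$ has a forward move. All chains other than the one concerned are then at an end. Both $\sigma$ and its successor satisfy C1–C4, so each of these clauses has a true literal on another variable, and that literal's witness is present. The next migration of the forward move thus preserves connectivity. It is improving, by (S) or by the orientation of the ring. This contradicts stability.

Every stable regular partition is therefore a terminal rest state, and it reveals a point $x$ with $V(S(x))\le V(x)$. This proves (a).

Along an execution, assign to each switch the last value it witnessed. This gives a walk in the forest of Step 3, with at most one edge per migration. The walk ends at the unique terminal state of its tree, so it passes through every iteration of $S$ from $x^0$. Taking $S(x)=x+1$ modulo $2^q$, $V(x)=x$ and $x^0=0$ forces at least $2^q-1$ migrations on $q^{O(1)}$ nodes. This proves (c).

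For (b), take a deterministic polynomial-space machine, and a polynomial $q$ such that it halts in fewer than $2^{q-1}$ steps. Let $x$ consist of a configuration and a time $V(x)$, initially zero. Let $S$ advance both, with accepting configurations repeating. As an exception, let $S$ fix $x$ if the configuration rejects or $V(x)\ge2^{q-1}$. The terminal vector reached from $x^0$ has $b_N=1$ exactly when the machine accepts.

Subtract $\Omega+9u_N$ from the power of every core. This changes no gap, and thanks to the dummy clause nodes the cores remain too large to migrate. At the end of any execution, the two islands among 3, 4, 5 without $W'$ have imbalance $18\sum_jb_ju_j-9u_N$. All other imbalances are positive. Hence $J=J^*$ exactly when $b_N=1$. ∎

## VI. Conclusions

We studied how long self-organised islanding can take. With independent bounded powers of bounded density, every order of migrations on every grid is polynomially short, with high probability, for up to about $\log n/\log\log n$ islands. For $\log n\le k\le n^{1/20}$ and uniform powers on the square lattice, the logarithm of the longest execution lies between constant multiples of $\sqrt{k\log n}$ and $\sqrt{k\log k\log n}$. With exact data, five islands suffice for PLS-completeness and PSPACE-completeness.

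The factor $\sqrt{\log k}$ between the two bounds remains to be closed. Our lower bound for random powers uses an adversarial order, and does not settle the behaviour of a random order. Finally, the hardness construction uses general graphs of large degree, and we do not know whether it extends to planar grids.
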